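# A LOWER BOUND FOR CHAIN RULES FOR CODERIVATIVES OF LIPSCHITZIAN MAPPINGS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For $k\ge1$ and $n\ge 2k+3$ we construct a metrically regular piecewise linear mapping of $\mathbb R^n$ into itself whose regularity is missed by the coderivative chain rule in every factorization of width at most $k$. This means that the factors are single-valued, locally Lipschitzian, and have semialgebraic directional derivatives, each nonlinear in at most $k$ variables or in at most $k$ components. The number of factors and the dimensions of the intermediate spaces are unrestricted.

## 1. INTRODUCTION

Jourani and Thibault [6] extended to arbitrary Banach spaces the chain rule for coderivatives that Mordukhovich [7] had established in finite dimensions. They obtain further formulas by writing the mapping under study as a composition of simpler ones. For locally Lipschitzian mappings $F_1,\dots,F_N$ and points $y_i=F_i(y_{i-1})$, the assumptions of their Theorem 3.1 always hold, and it gives
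$$D^*(F_N\circ\dots\circ F_1)(y_0)\subset D^*F_1(y_0)\circ\dots\circ D^*F_N(y_{N-1}).\tag{1.1}$$
A main use of such estimates is to prove metric regularity through a kernel condition on the right-hand side, as in their Corollary 3.6. For equations, the condition is that this kernel be trivial. It may fail for a regular mapping, as the identity $x=x+|x|-|x|$ shows, but there the fault lies with the factorization. One may therefore hope to remove the loss by a better factorization or by a sharper rule.

We show that neither is possible with factors of bounded width. Roughly, a Lipschitzian mapping has width at most $k$ at a point if its directional derivative there is semialgebraic and is nonlinear in at most $k$ variables or in at most $k$ components. Every piecewise linear mapping has factorizations of width one. For $n\ge2k+3$ we construct a metrically regular piecewise linear mapping $f:\mathbb R^n\to\mathbb R^n$ such that the right-hand side of (1.1) has a nontrivial kernel for *every* factorization of $f$ into single-valued mappings of width at most $k$ (Theorem 3.3). The same holds for any rule that uses only upper estimates of the coderivatives of the factors. Width $n$ always suffices, so the bound has the right order.

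Whether one given representation loses information has been studied, for instance by Tian and So [13] for two-layer ReLU networks. The closest result on a whole class of representations is due to Griewank, Bernt, Radons and Streubel [5, Corollary 4.5]. They prove that a mapping built with one layer of absolute values is bijective if it stays coherently oriented under small perturbations of its data; see also Scholtes [12]. Injectivity gives no obstruction beyond width one. We replace it by a local obstruction: along a connected set of double branch points, a single factor has to separate the two sheets. The Borsuk–Ulam theorem then bounds the width of that factor from below. The idea of excluding superpositions through the topology of branched coverings goes back to Arnold's work [2] on Hilbert's thirteenth problem.

## 2. PRELIMINARIES

Except in Corollary 3.5, all spaces are Euclidean. We write $B$ for the closed unit ball and $t_+=\max(t,0)$. If $F$ is Lipschitzian near $y$, the coderivative used in [6] is given by
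$$D^*F(y)(\eta)=\partial\langle\eta,F\rangle(y),$$
where $\partial$ is the limiting subdifferential. For a multivalued mapping $\Delta$ we put $\ker\Delta=\{\xi:0\in\Delta(\xi)\}$. By Mordukhovich's criterion [10, Theorem 9.43], $F$ is metrically regular at $y$ if and only if $\ker D^*F(y)=\{0\}$.

When the directional derivative $F'(y;\cdot)$ exists, it is Lipschitzian, it is the locally uniform limit of the difference quotients, and it obeys the ordinary chain rule. It exists and is semialgebraic whenever $F$ is semialgebraic.

We say that $F$ has *width at most $k$ at $y$* if $F$ is Lipschitzian near $y$, $G=F'(y;\cdot)$ exists and is semialgebraic, and there is a linear mapping $L$ such that $G-L$

- takes its values in a subspace of dimension at most $k$, or
- depends only on $k$ linear forms.

Smooth mappings have width $0$. If $\gamma$ is locally Lipschitzian and semialgebraic, with at most $k$ variables or at most $k$ components, then $(y,y')\mapsto(\gamma(y),y')$ has width at most $k$. In particular, real-valued $\gamma$ of any number of variables are allowed in width one. Sums and products enter through composition with smooth mappings.

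**Lemma 2.1.** *Let $F:\mathbb R^m\to\mathbb R^l$ be Lipschitzian near $y$. Let $\mathcal C(F,y)$ be the set of locally Lipschitzian $H:\mathbb R^m\to\mathbb R^l$ with $D^*H(v)\subset D^*F(y)$ for all $v$. This set contains $F'(y;\cdot)$ and the directional derivatives of its own members, when they exist. It also contains every locally Lipschitzian mapping that is a locally uniform limit of its members.*

*Proof.* Suppose continuous functions $\varphi_j$ converge locally uniformly to $\varphi$. Then each element of $\partial\varphi(v)$ is, along a subsequence, a limit of elements of $\partial\varphi_j(v_j)$ with $v_j\to v$ [10, Corollary 8.47]. Apply this to the scalarizations of the given sequence, or of the difference quotients, and use the closedness of the graph of $\partial\langle\eta,F\rangle$ near $y$. □

We use the dimension theory of semialgebraic sets [3]. Removing a closed semialgebraic set from an open set preserves connectedness if the codimension is at least $2$, and simple connectedness if it is at least $3$.

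A *hinge* is a mapping $h\mapsto Ah+\langle\nu,h\rangle_+u$ with $A$ linear and $\|\nu\|=1$. The case $u=0$ is allowed.

**Lemma 2.2.** *Let $G:\mathbb R^m\to\mathbb R^l$ be Lipschitzian and semialgebraic. There are closed semialgebraic sets $S'\supset S''$, of codimensions at least $1$ and $2$, and a compact connected set $K$ of matrices with the following properties.*

*(a) Off $S'$ the mapping $G$ is $C^1$ and $DG\in K$.*

*(b) If $a\notin S''$ and $\varepsilon>0$, then for all $v,v'$ near $a$ there is a matrix $A$ with $d(A,K)\le\varepsilon$ and $G(v)-G(v')=A(v-v')$.*

*(c) Each element of $K$ has the form $A+\theta u\nu^T$, where $0\le\theta\le1$ and the hinge $h\mapsto Ah+\langle\nu,h\rangle_+u$ is a locally uniform limit of mappings $G'(a_j;\cdot)$.*

*Proof.* Choose a closed semialgebraic $S'$ of codimension at least $1$ off which $G$ is $C^1$, and let $\Gamma$ be the graph of $DG$ over $\mathbb R^m\setminus S'$. Since $\dim(\overline\Gamma\setminus\Gamma)\le m-1$, the points of $S'$ over which $\overline\Gamma$ has an infinite fibre form a set of dimension at most $m-2$. Take a closed semialgebraic $S''\subset S'$ of codimension at least $2$ containing these points and those near which $S'$ is not a $C^1$ hypersurface.

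Let $a\in S'\setminus S''$, with unit normal $\nu$. The cluster values of $DG$ at $a$ from one side of $S'$ form a decreasing intersection of compact connected sets. This intersection is connected and finite, so it is a single matrix $A^\pm(a)$. Hence $G'(a;h)=A^\pm(a)h$ when $\pm\langle\nu,h\rangle>0$. By continuity $A^+(a)-A^-(a)=u\nu^T$ for some $u$, and $G'(a;\cdot)$ is a hinge. Let $I(a)$ be the segment $[A^-(a),A^+(a)]$. For $a\notin S'$ put $I(a)=\{DG(a)\}$.

Given $a\notin S''$ and $\varepsilon>0$, there is a ball about $a$ on which $DG$, off $S'$, lies in the convex set $I(a)+\varepsilon B$. Thus $I$ is upper semicontinuous, with connected values, on the connected set $\mathbb R^m\setminus S''$. The closure $K$ of its range is therefore connected, and it is compact.

Property (a) is clear, and (c) follows by compactness. Integrating $DG$ along segments gives (b) for almost all pairs in the above ball, and passing to the limit gives it for all pairs. □

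Call $\Phi:\mathbb R^d\to\mathbb R^d$, $d\ge2$, *coherent* if it is Lipschitzian and semialgebraic and $\det D\Phi\ge c$ almost everywhere, for some $c>0$. By Reshetnyak's theorem such a mapping is open, has discrete fibres, and has local degree $i(w,\Phi)\ge1$ at every point; see [9, Chapter I, §4]. Moreover, each $w$ has arbitrarily small *normal neighbourhoods* $U$. Such a $U$ is a component of the preimage of an open ball $V$ centred at $\Phi(w)$, the mapping $\Phi:U\to V$ is proper, and
$$\sum_{w'\in U\cap\Phi^{-1}(z)}i(w',\Phi)=i(w,\Phi)\qquad\text{for all }z\in V.\tag{2.1}$$
The *branch set* $\operatorname{Br}\Phi=\{w:i(w,\Phi)\ge2\}$ consists of the points near which $\Phi$ is not injective. It is closed and semialgebraic.

**Lemma 2.3.** *Let $\Phi$ be coherent.*

*(a) The mapping $\Phi'(w;\cdot)$ vanishes only at $0$, and its local degree there is $i(w,\Phi)$.*

*(b) The set $\operatorname{Br}\Phi$ has dimension at least $d-2$ in every neighbourhood of each of its points.*

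*(c) If $\Phi$ is piecewise linear, then $\ker D^*\Phi(0)=\{0\}$.*

*Proof.* (a) By weak continuity of Jacobian determinants, $\Phi'(w;\cdot)$ is coherent. Having discrete fibres and being positively homogeneous, it vanishes only at $0$. Since $\Phi(w+h)-\Phi(w)=\Phi'(w;h)+o(\|h\|)$, a linear homotopy identifies the two degrees.

(b) Suppose $\operatorname{Br}\Phi$ has codimension at least $3$ in a normal neighbourhood $U$ of $w$. Then $Z=\Phi(U\cap\operatorname{Br}\Phi)$ is closed in $V$. Both $Z$ and $\Phi^{-1}(Z)$ have codimension at least $3$, because the fibres are finite. So $U\setminus\Phi^{-1}(Z)\to V\setminus Z$ is a connected covering of a simply connected space. It has $i(w,\Phi)$ sheets, whence $i(w,\Phi)=1$.

(c) The piecewise linear function $\langle\xi,\Phi\rangle$ has only finitely many distinct Fréchet subdifferentials, all closed. If $0\in\partial\langle\xi,\Phi\rangle(0)$, then $0$ belongs to one of them, so the function has a local minimum. As $\Phi$ is open, $\xi=0$. □

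We will also need Smith's theorem [4, Chapter V]: *each component of the fixed point set of a continuous involution of a manifold is a mod $2$ cohomology manifold*. In particular, where the fixed point set is locally a polyhedron, its local homology mod $2$ has total rank one.

## 3. LIMITS OF CHAIN RULES

We begin with a condition that a factorization must satisfy if (1.1) is to prove regularity. The lower bound will come from a mapping that violates it.

**Theorem 3.1.** *Let $m_0=m_N=n\ge2$. For $1\le i\le N$ let $F_i:\mathbb R^{m_{i-1}}\to\mathbb R^{m_i}$ have width at most $k$ at $y_{i-1}$, where $y_i=F_i(y_{i-1})$. Let $f$ be the directional derivative of $F_N\circ\dots\circ F_1$ at $y_0$. Then at least one of the following holds.*

*i) There are $\xi\ne0$ and hinges $H_1,\dots,H_N$, all linear except possibly one, such that $D^*H_i(0)\subset D^*F_i(y_{i-1})$ and*
$$\langle\xi,H_N\circ\dots\circ H_1(x)\rangle\ge0\qquad\text{for all }x\in\mathbb R^n.$$
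*Moreover $0\in D^*F_1(y_0)\circ\dots\circ D^*F_N(y_{N-1})(\xi)$.*

*ii) For every compact connected set $R$ at each point of which $f$ has local degree $\pm2$, there are $\delta>0$ and a continuous $\beta:\mathbb R^n\to\mathbb R^k$ such that $(f,\beta)$ is injective on $x+\delta B$ for every $x\in R$.*

*Proof.* Put $G_i=F_i'(y_{i-1};\cdot)$, so that $f=G_N\circ\dots\circ G_1$. Let $S_i',S_i'',K_i$ be given by Lemma 2.2 for $G_i$, and put $K=K_1\times\dots\times K_N$.

Suppose first that $A_N\cdots A_1$ is singular for some $A\in K$. By Lemmas 2.2(c) and 2.1, each $A_i$ lies on a segment
$$A_i(\theta_i)=A_i^0+\theta_iu_i\nu_i^T,\qquad 0\le\theta_i\le1,$$
whose associated hinge belongs to $\mathcal C(F_i,y_{i-1})$. So do $A_i(0)$ and $A_i(1)$, which are directional derivatives of this hinge.

The function $\det(A_N(\theta_N)\cdots A_1(\theta_1))$ is affine in each $\theta_i$, since the perturbations have rank at most one (compare [5, Proposition 4.1]). If it had no zero on the edges of $[0,1]^N$, it would have the same strict sign at all vertices, hence on the whole cube. It therefore vanishes at some $\theta$ with $\theta_i\in\{0,1\}$ for all $i$ except possibly one index $j$.

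Let $H_j$ be the $j$th hinge, and let $H_i=A_i(\theta_i)$ for $i\ne j$. The composition has the form $P\circ H_j\circ Q$ with $P,Q$ linear. Choose $\xi\neq0$ with $\xi^TPA_j(\theta_j)Q=0$ and, changing its sign if necessary, $\langle\xi,Pu_j\rangle\ge0$. Then
$$\langle\xi,PH_j(Qx)\rangle=\langle\xi,Pu_j\rangle\big(\langle\nu_j,Qx\rangle_+-\theta_j\langle\nu_j,Qx\rangle\big)\ge0.$$
This function is minimal at $0$, so $0\in D^*(H_N\circ\dots\circ H_1)(0)(\xi)$. Applying (1.1) to the $H_i$ gives i).

From now on assume that $A_N\cdots A_1$ is invertible for every $A\in K$. We prove ii) by treating the intermediate variables as unknowns. For mappings $P_i:\mathbb R^{m_{i-1}}\to\mathbb R^{m_i}$ set
$$\Psi[P](w_1,\dots,w_N)=\big(P_1(w_1)-w_2,\ \dots,\ P_{N-1}(w_{N-1})-w_N,\ P_N(w_N)\big).$$
This maps $\mathbb R^d$ into $\mathbb R^d$, where $d=m_0+\dots+m_{N-1}$. For $A\in K$ the linear mapping $\Psi[A]$ is invertible. Since $K$ is compact and connected, we may orient the target so that $\det\Psi[A]\ge c>0$ on $K$.

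For $J\subset\{1,\dots,N\}$ and $A\in K$, let $\Psi_{J,A}$ be obtained by taking $P_i=G_i$ for $i\in J$ and $P_i=A_i$ otherwise. By Lemma 2.2(a), all these mappings are coherent. We write $\Psi=\Psi[G_1,\dots,G_N]$.

At any $w$ with $w_j=a$, the directional derivative of $\Psi_{\{j\},A}$ is
$$\Psi[A_1,\dots,G_j'(a;\cdot),\dots,A_N].$$
It vanishes only at $0$ by Lemma 2.3(a), and it depends continuously on $A$. Its degree $e_j(a)$ is therefore independent of $A\in K$. The same lemma gives
$$i(w,\Psi_{J,A})=e_j(w_j)\qquad\text{if }j\in J\text{ and }w_i\notin S_i'\text{ for all }i\in J\setminus\{j\}.\tag{3.1}$$
Also, by Lemma 2.2(b) and the invertibility of $\Psi[A']$ for $A'$ near $K$,
$$\Psi_{J,A}\text{ is injective near }w\qquad\text{if }w_i\notin S_i''\text{ for all }i\in J.\tag{3.2}$$

Put $T_j=\{a:e_j(a)\ge2\}$, so that $\operatorname{Br}\Psi_{\{j\},A}=\{w:w_j\in T_j\}$. The set $T_j$ is closed and semialgebraic, and $T_j\subset S_j''$ by (3.2). By Lemma 2.3(b) it has codimension exactly $2$ near each of its points. We claim that
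$$\operatorname{Br}\Psi_{J,A}=\{w:\ w_j\in T_j\text{ for some }j\in J\}.\tag{3.3}$$

The inclusion $\supset$ follows from (3.1), because the $S_i'$ are nowhere dense and the branch set is closed. Conversely, let $w$ be a branch point outside the closed set on the right. By (3.2), $w_j\in S_j''$ for some $j\in J$. Since $w_j\notin T_j$, (3.1) shows that $w_i\in S_i'$ for another index $i\in J$. Such branch points thus lie in a set of codimension at least $3$, and by Lemma 2.3(b) there are none. This proves (3.3).

Next we show that
$$i(w,\Psi)=2\quad\Longrightarrow\quad w_j\in T_j\text{ for exactly one }j.\tag{3.4}$$
There is at least one such $j$ by (3.3). Let $U$ be a normal neighbourhood of $w$. By (2.1), each fibre in $U$ consists of two points of degree $1$ or of one point of degree $2$. Exchanging the points of each fibre defines an involution $\sigma$ of $U$ with fixed point set $U\cap\operatorname{Br}\Psi$.

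This involution is continuous. Indeed, if $v_r\to v$ in $U$, properness shows that $(\sigma v_r)$ is relatively compact in $U$, with all its cluster points in the fibre of $v$. If this fibre has two points, $v$ cannot be a cluster point, since $\sigma v_r\ne v_r$ for large $r$ and $\Psi$ is injective near $v$.

Suppose that $w_j\in T_j$ and $w_l\in T_l$ with $j\ne l$. Choose $w'\in U$ such that $w'_j$ and $w'_l$ are smooth points of $T_j$ and $T_l$, while $w_i'\notin T_i$ for the other indices. By (3.3), the fixed point set near $w'$ is homeomorphic to
$$\big((\mathbb R^2\times\{0\})\cup(\{0\}\times\mathbb R^2)\big)\times\mathbb R^{d-4}.$$
Its local homology mod $2$ at $w'$ has rank two in degree $d-2$, contrary to Smith's theorem. This proves (3.4).

Now let $R$ be as in ii). Define $w(x)$ by $w_1(x)=x$ and $w_{i+1}(x)=G_i(w_i(x))$, so that $\Psi(w(x))=(0,f(x))$. If $u$ denotes the first $N-1$ components of $\Psi(w)$, then $w\mapsto(u,w_1)$ is a homeomorphism of $\mathbb R^d$. In these coordinates $\Psi(u,x)=(u,f_u(x))$ with $f_0=f$. The homotopy $(u,f_{tu}(x))$, $0\le t\le 1$, shows that $i(w(x),\Psi)=2$ for $x\in R$.

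By (3.4), the closed sets $\{x\in R:w_j(x)\in T_j\}$ partition $R$. As $R$ is connected, one index $j$ serves for all $x\in R$. Fix $A\in K$ with $A_j=DG_j(a)$ for some $a\notin S_j'$, and let $\widetilde\Psi=\Psi_{J,A}$, where $J$ consists of all indices except $j$. By (3.3), $\widetilde\Psi$ is injective near $w(x)$ for each $x\in R$.

It remains to use the width of $F_j$. If $G_j-L$ takes values in a subspace of dimension at most $k$, so does $G_j-A_j$. If $G_j-L$ depends only on $k$ linear forms, so does $G_j-A_j$. In both cases there is a continuous mapping $b$ into $\mathbb R^k$ such that $b(v)$ determines $(G_j-A_j)(v)$.

Put $\beta(x)=b(w_j(x))$. The only nonzero component of $\Psi-\widetilde\Psi$ is $(G_j-A_j)(w_j)$, so $(f(x),\beta(x))$ determines $\widetilde\Psi(w(x))$. Hence $(f,\beta)$ is injective near each point of $R$. Compactness of $R$ provides $\delta$. □

For width one it is enough to consider the plane mapping
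$$\omega(s,t)=\big(|s+t|-|s-t|,\ |t|-|s|\big),$$
which, up to linear changes of coordinates, is example (6) of [5]. Its determinant equals $2$ on each of its eight linear sectors. It is even, it commutes with $(s,t)\mapsto(-s,t)$, and it has local degree $2$ at the origin.

**Corollary 3.2.** *The mapping $\omega$ is metrically regular at $0$, but assertion i) of Theorem 3.1 holds for every factorization of $\omega$ near $0$ into mappings of width at most one.*

*Proof.* Regularity follows from Lemma 2.3(c). A continuous real function takes equal values at two opposite points of each circle about $0$. Since $\omega$ is even, ii) fails for $R=\{0\}$. □

For $k\ge2$, lack of injectivity is no longer an obstacle. The product $\omega\times\dots\times\omega$ is a composition of metrically regular mappings of width two, so (1.1) proves its regularity however many sheets it has. The general lower bound requires a twisted arrangement of the sheets.

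**Theorem 3.3.** *Let $k\ge1$ and $n\ge2k+3$. There is a positively homogeneous piecewise linear mapping $f:\mathbb R^n\to\mathbb R^n$ with $\ker D^*f(0)=\{0\}$ and the following property. Suppose that $f=F_N\circ\dots\circ F_1$ near $y_0=0$, where $F_i$ has width at most $k$ at $y_{i-1}$ and $y_i=F_i(y_{i-1})$. Then assertion i) of Theorem 3.1 holds. In particular,*
$$\ker\big(D^*F_1(y_0)\circ\dots\circ D^*F_N(y_{N-1})\big)\ne\{0\}.$$

The mapping is supplied by the next lemma, in which $\mathbb S^k$ is the unit sphere of $\mathbb R^{k+1}$.

**Lemma 3.4.** *Let $k\ge1$ and $n\ge2k+3$. There are a coherent, positively homogeneous, piecewise linear $f:\mathbb R^n\to\mathbb R^n$ and a continuous $\chi:\mathbb S^k\times[0,1]\to\mathbb R^n$ such that, for all $p$ and $s$:*

*(a) $f$ has local degree $2$ at $\chi(p,0)$;*

*(b) $\chi(p,s)=\chi(-p,s)$ if and only if $s=0$;*

*(c) $f(\chi(p,s))=f(\chi(-p,s))$.*

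*Proof.* We first build a local model in dimension $m=n-1\ge2k+2$. Embed $\mathbb RP^k$ smoothly in $\mathbb R^m$, and let $\lambda$ be its tautological line bundle. A vector bundle of rank greater than $k$ over $\mathbb RP^k$ has a nowhere vanishing section. The normal bundle has rank at least $k+2$, so it splits as $\mu\oplus\mathbb R$. The same fact applied to $\operatorname{Hom}(\lambda,\mu)$ gives $\mu=\mu'\oplus\lambda$.

Let $M$ be the total space of $\mu'$. Let $\widetilde M\supset\mathbb S^k$ be its double cover induced by $\mathbb S^k\to\mathbb RP^k$, with deck transformation $\tau$, so that $\tau p=-p$ on $\mathbb S^k$. A bounded tubular neighbourhood $\Omega\subset\mathbb R^m$ of $\mathbb RP^k$ is diffeomorphic to
$$E=(\widetilde M\times\mathbb R^2)\big/\big((p,s,t)\sim(\tau p,-s,t)\big).$$
Since $\omega$ commutes with $(s,t)\mapsto(-s,t)$, the formula
$$g[p,s,t]=[p,\omega(s,t)]$$
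defines a mapping of $E$ into itself.

Take a smooth triangulation of $M$ and a triangulation of $\mathbb R^2$ symmetric in $s$. After subdivision, their products give a smooth triangulation of $E$ in which $g$ is piecewise linear. By Whitehead's theorem, any two smooth triangulations of a manifold are piecewise linearly homeomorphic [8, §10]. We may thus identify $E$ with $\Omega$ so that $g:\Omega\to\Omega$ is piecewise linear on compact polyhedra.

Over a small chart of $M$, the mapping $g$ is conjugate to $\mathrm{id}\times\omega$. Its affine pieces therefore have positive determinants, and it has local degree $2$ at every point of
$$R=\{[p,0,0]:p\in\mathbb S^k\}.$$

Let $\Sigma$ be the boundary of an $n$-simplex containing $0$ in its interior, and place $\Omega$ inside an open facet of $\Sigma$. Choose a neighbourhood $Q\subset\Omega$ of $R$ that is a finite union of $m$-simplices. Triangulate $\Sigma$ so that $Q$ is a full subcomplex on whose simplices $g$ is affine. Send the vertices outside $Q$ to points of the open facet in general position, and extend affinely. This gives a piecewise linear $\varphi_0:\Sigma\to\Sigma$ that equals $g$ on $Q$ and is injective on every simplex.

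We correct the orientations by a device going back to Alexander [1]. Suppose $\varphi_0$ reverses orientation on an $m$-simplex $\rho$. Then $\rho$ is not in $Q$. The closure of $\Sigma\setminus\varphi_0(\rho)$ is a piecewise linear ball [11, Corollary 3.13]. By coning, $\varphi_0|_{\partial\rho}$ extends to a piecewise linear homeomorphism of $\rho$ onto that ball. The extension preserves orientation, because two complementary balls induce opposite orientations on their common boundary.

Making this replacement on every such $\rho$, we obtain a piecewise linear $\varphi:\Sigma\to\Sigma$ that equals $g$ on $Q$ and is an orientation-preserving embedding on every $m$-simplex. Define
$$f(rx)=r\varphi(x)\qquad(r\ge0,\ x\in\Sigma).$$
This mapping has finitely many linear pieces, all with positive determinant, so it is coherent. In the coordinates $(r,x)$ it equals $\mathrm{id}\times g$ near $R$.

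Finally, put $\chi(p,s)=[p,\varepsilon s,0]$, with $\varepsilon>0$ so small that the image lies in $Q$. Then (a) holds. Since $\chi(-p,s)=[p,-\varepsilon s,0]$, property (b) follows because $\tau$ has no fixed point, and (c) follows because $\omega$ is even. □

*Proof of Theorem 3.3.* Take $f$ and $\chi$ from Lemma 3.4. By Lemma 2.3(c), $\ker D^*f(0)=\{0\}$. As $f$ is its own directional derivative at $0$, it suffices to exclude ii) in Theorem 3.1.

Suppose that ii) provides $\beta$ and $\delta$ for $R=\chi(\mathbb S^k\times\{0\})$. Choose $s>0$ with $\|\chi(p,s)-\chi(p,0)\|\le\delta$ for all $p$. By the Borsuk–Ulam theorem there is $p\in\mathbb S^k$ such that
$$\beta(\chi(p,s))=\beta(\chi(-p,s)).$$
By (b), the points $\chi(p,s)$ and $\chi(-p,s)$ are distinct and both lie in $\chi(p,0)+\delta B$. By (c), they have the same image under $f$. This contradicts the injectivity of $(f,\beta)$ on that ball. □

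The hinges in assertion i) show that a sharper rule cannot repair the loss. Consider any rule, valid for all Lipschitzian mappings, that turns upper estimates of the coderivatives of the factors into an upper estimate for the composition. Given the data $D^*F_i(y_{i-1})$, its answer must also be valid for the $H_i$. That answer therefore has a nontrivial kernel.

There is no shortage of factorizations to which Theorem 3.3 applies. Every piecewise linear mapping is a composition of affine mappings and of mappings $(t,y)\mapsto(|t|,y)$; see [5, §2]. On the other hand, a piecewise linear mapping of $\mathbb R^n$ into itself has width at most $n$, and (1.1) is an equality for $N=1$. Hence, for $n\ge5$, the least width with which (1.1) can prove the regularity of all such metrically regular mappings lies between $\lfloor(n-1)/2\rfloor$ and $n$.

We return finally to the setting of [6], and show that infinite dimensional intermediate spaces do not help. Here $D^*$ denotes the approximate coderivative.

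**Corollary 3.5.** *Let $f$ be as in Theorem 3.3. Let $Y_0=Y_N=\mathbb R^n$, and let $Y_1,\dots,Y_{N-1}$ be Banach spaces. Suppose that $f=F_N\circ\dots\circ F_1$ near $y_0=0$, where $y_i=F_i(y_{i-1})$ and $F_i:Y_{i-1}\to Y_i$ is Lipschitzian near $y_{i-1}$, with directional derivative $G_i$ there. Suppose also that the restriction of $G_i$ to any finite dimensional subspace maps into a finite dimensional subspace and has width at most $k$ at $0$. Then the right-hand side of (1.1) has a nontrivial kernel.*

*Proof.* Choose successively finite dimensional subspaces $E_i\subset Y_i$, with $E_0=E_N=\mathbb R^n$, such that $G_i$ restricts to a mapping $g_i:E_{i-1}\to E_i$ of width at most $k$. Then $f=g_N\circ\dots\circ g_1$. Theorem 3.3 gives $\xi_i\in E_i^*$ with
$$\xi_N\ne0,\qquad \xi_0=0,\qquad \xi_{i-1}\in D^*g_i(0)(\xi_i).$$

Start with $\eta_N=\xi_N$, and suppose that $\eta_i\in Y_i^*$ extends $\xi_i$. The function $\psi(h)=\langle\eta_i,F_i(y_{i-1}+h)\rangle$ on $E_{i-1}$ has directional derivative $\langle\xi_i,g_i\rangle$ at $0$. So $\xi_{i-1}\in\partial\psi(0)$ by Lemma 2.1. Now $\psi$ is the composition of an affine embedding, $F_i$ and $\eta_i$. Theorem 3.1 of [6] therefore gives an extension $\eta_{i-1}\in D^*F_i(y_{i-1})(\eta_i)$ of $\xi_{i-1}$. After $N$ steps we reach $\eta_0=0$. □

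The proofs use that the factors are single-valued and that their directional derivatives are semialgebraic. We do not know whether either assumption can be dropped. The example concerns equations, and we make no claim about the systems of inequalities treated in Corollary 3.6 of [6].
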